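# Optimal Aggregation Frequency of Hierarchical Split Federated Learning with Nonlinear Client-Side Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Split Federated Learning (SFL) lets resource-limited devices train a large model while holding only its first layers. In hierarchical SFL (HierSFL), the server-side sub-model is cheap to aggregate, whereas every aggregation of the client-side sub-model requires a wireless upload. We determine how rare these uploads can be. We consider smooth non-negative non-convex losses, nonlinear client-side models, arbitrarily heterogeneous data, and full local passes. With at most $\tau_1$ split iterations between aggregations, a new algorithm finds an $\epsilon$-stationary point after $O(1+m+B+P/\tau_1)$ client-side aggregations. Here $P$ is a gradient-descent iteration count, $m\le P$ is an effective rank of the client-side Jacobian, and $B$ is proportional to the Lipschitz constant of that Jacobian. Each client stores $O(1+m+B)$ vectors and exchanges as many extra scalars per iteration. For $0<B\le P$ and $m+B$ above a constant, we prove that all three terms are necessary. The lower bounds cover randomized protocols whose clients perform propagation and linear operations. They assume that the server evaluates its loss at most $e^{c(m+B)}$ times and that the server-side smoothness constant may be polynomially large. In this regime, the aggregation count stops improving when $\tau_1$ reaches order $P/(m+B)$.**

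## I. Introduction

Federated Learning (FL) allows Internet of Things (IoT) devices to train a common model without disclosing their data, but each device must run the whole model. Split Federated Learning (SFL) removes this burden [1]. A device computes the layers below a cut and sends the resulting smashed data to a server, which computes the rest. Zhang et al. [2] placed SFL in a client-edge-cloud architecture, called HierSFL. They observed that server-side sub-models can be aggregated at every iteration without using the wireless link, while client-side sub-models are aggregated only every $\tau_1$ iterations. They asked whether this asynchronous mechanism converges, whether it helps, and how the split point matters.

These questions have been studied through upper bounds for particular algorithms [2]–[5] and through experiments [6]. For non-convex losses, the aggregation counts in [3]–[5] are at least of the order of the gradient-descent bound, with the smoothness constant of the entire loss. That order is optimal for unsplit FL with heterogeneous data and zero-respecting algorithms [7]. Other designs add server steps [8] or reuse smashed data [9]. To our knowledge, none of this work determines what the best split protocol can do. Three questions therefore remain. **(1)** How many client-side aggregations are necessary? **(2)** Can server-side computation replace the iterations between them, or is asynchrony essential? **(3)** Which properties of the split point determine the best aggregation frequency?

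In this work, we answer these questions in the worst case over a smooth problem class. Let $L$ be the smoothness of the loss in the smashed data, and let $\Delta$ bound the initial loss. Let $\lambda_1\ge\lambda_2\ge\cdots$ bound the squared singular values of the client-side Jacobian, and let $\beta$ be its Lipschitz constant, as specified in Section III-A. Define

$$P=\frac{L\Delta\lambda_1}{\epsilon^2},\qquad B=\frac{\beta\sqrt{L\Delta^3}}{\epsilon^2},\qquad m=\#\{j\ge1: L\Delta\lambda_j\ge j\epsilon^2\}. \tag{1}$$

Theorem 1 gives one algorithm that uses $O(1+m+B)$ aggregations and $O(1+P+B)$ iterations. Theorem 2 shows that neither count can be improved, under the restrictions stated in the abstract. This answers **(1)**. The iteration bound holds for every $\beta>0$ and every finite budget of server computation, so asynchrony is essential whenever $m+B\ll P$. This answers **(2)**. The resulting period $P/(m+B)$ answers **(3)**.

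Several ingredients have precedents. Optimization over the span of earlier directions appears in [10], [11], and scalar coefficients along earlier gradients are communicated in [12]. Conjugate directions are known to exploit outlying eigenvalues [13]. Spectrum-dependent rates are proved in [14], where the non-convex case needs a Lipschitz Hessian, and [15] learns a matrix while optimizing. Separating the curvature of a composite loss is standard in prox-linear methods [16]. Our lower bounds use the chain idea of [17] and its division between machines [7], [18].

Section II describes the system and the algorithm. Section III proves the upper bound, Section IV proves the lower bounds, and Section V concludes.

## II. Hierarchical Split Federated Learning Systems

### A. Split Model

There are $N\ge2$ clients, attached to edge servers under one cloud. The client-side parameter is $u\in\mathbb R^D$ and the server-side parameter is $v$. The objective is

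$$f(u,v)=\sum_{n=1}^N h_n(\varphi_n(u),v)=h(\varphi(u),v). \tag{2}$$

Here $\varphi_n(u)$ stacks the smashed data of the $D_n$ samples of client $n$, scaled by $(ND_n)^{-1/2}$, and $h_n$ is that client's weighted loss. We write $\varphi=(\varphi_1,\dots,\varphi_N)$, and let $J$ and $J_n$ be the Jacobians of $\varphi$ and $\varphi_n$. Training starts at $(u_0,v_0)$. It *succeeds* if its output satisfies $\|\nabla f\|\le\epsilon$.

### B. Client-Edge-Cloud Protocols

We call the edge servers and the cloud together *the server*, and do not charge for backhaul traffic. Each client keeps a list of vectors in $\mathbb R^D$, initially containing $u_0$. A *protocol* is a possibly randomized rule by which the server adaptively orders the following operations and then outputs a point.

1) *Linear Operation:* A client stores a prescribed linear combination of its vectors, or reports the inner product of two of them.

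2) *Split Iteration:* Each client runs its sub-model at one stored vector $u$ and sends $\varphi_n(u)$. At this $u$, it may also send $J_n(u)d$ for stored vectors $d$, and store $J_n(u)^\top z$ for vectors $z$ sent by the server.

3) *Server Evaluation:* The server computes the values and gradients of the $h_n$ at any arguments. This is its only access to the $h_n$. Its other computation and its memory are unrestricted.

4) *Client-side Aggregation:* Each client uploads one stored vector, and then receives and stores one arbitrary vector.

This class contains HierSFL [2], as well as variants with momentum, control variates, sequential server updates, or cached smashed data. It excludes coordinate-wise operations and locally generated random directions at the clients.

### C. Subspace HierSFL

Algorithm 1 keeps a subspace $V$, whose orthonormal basis is known to all parties. The coordinates of $u-u_0$ in this basis are aggregated at every iteration, like server-side parameters. An upload occurs only when the gradient within $V$ is small. Let $\Pi_V$ be the orthogonal projection onto $V$. With the constants of Section III-A, set

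$$K=J(u_0)^\top J(u_0),\quad G=\sqrt{2L\Delta},\quad M(\sigma)=L\sigma^2+G\beta+\frac{\epsilon^2}{\Delta},\quad t(\sigma)=\frac{\epsilon}{4M(\sigma)}.$$

**Algorithm 1** Subspace HierSFL

Set $(u,v)=(u_0,v_0)$ and $V=\{0\}$. Repeat:

1. Clients send $a=\varphi(u)$. While $\|\nabla_vh(a,v)\|>\epsilon/2$, the server sets $v\leftarrow v-\nabla_vh(a,v)/\Lambda$.
2. Client $n$ back-propagates to obtain $g_n=J_n(u)^\top\nabla_{a_n}h_n$, and reports its inner products with the basis. The server thus knows $\Pi_Vg$, where $g=\sum_ng_n=\nabla_uf$.
3. If $\|\Pi_Vg\|>\epsilon/2$, take a *subspace step* $u\leftarrow u-t(\sqrt{\lambda_1})\,\Pi_Vg/\|\Pi_Vg\|$ and return to line 1.
4. Aggregate $g$. If $\|g-\Pi_Vg\|\le\epsilon/2$, output $(u,v)$. Otherwise broadcast $d=(g-\Pi_Vg)/\|g-\Pi_Vg\|$.
5. Compute $\sigma=\|J(u)d\|$ and take an *expansion step* $u\leftarrow u-t(\sigma)d$.
6. Aggregate $Kd=\sum_nJ_n(u_0)^\top J_n(u_0)d$. Set $V\leftarrow V+\operatorname{span}\{d,Kd\}$, and broadcast the remaining new basis vector, if any.

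Each sum is formed first at the edge servers and then at the cloud. All clients hold the same $u$ throughout.

## III. Convergence Analysis of Subspace HierSFL

### A. Preliminaries

**Assumption 1.** *(Server Side). The $h_n$ are non-negative and continuously differentiable. The function $h(a,v)$ is $L$-smooth in $a$ for each $v$, and $\Lambda$-smooth in $v$ for each $a$. Moreover, $f(u_0,v_0)\le\Delta$.*

**Assumption 2.** *(Client-side Spectrum). For a non-increasing sequence $\lambda_j\ge0$, the $j$-th largest eigenvalue of $K$ is at most $\lambda_j$. Moreover, $\|J(u)\|_{\rm op}^2\le\lambda_1$ for all $u$.*

**Assumption 3.** *(Client-side Curvature). For all $u$ and $u'$, $\|J(u)-J(u')\|_F\le\beta\|u-u'\|$.*

No convexity or similarity between clients is assumed. The set counted in (1) is an initial segment of the integers, so

$$m\le P,\qquad L\Delta\lambda_{m+1}<(m+1)\epsilon^2. \tag{3}$$

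### B. Convergence Proof

Lemmas 1 and 2 show that a step makes more progress when its $\sigma$ is small. Lemmas 3 and 4 show that most expansion steps have small $\sigma$, even though the Jacobian changes during training.

**Lemma 1.** *(One Client-side Step). Let $f(u,v)\le\Delta$, $\|d\|=1$, $\langle\nabla_uf(u,v),d\rangle\ge\epsilon/2$, and $\sigma\ge\|J(u)d\|$. Then $t=t(\sigma)$ satisfies*

$$f(u-td,v)\le f(u,v)-\frac{\epsilon t}{4}=f(u,v)-\frac{\epsilon^2}{16M(\sigma)}.$$

*Proof.* A non-negative $L$-smooth function satisfies $\|\nabla_ah\|^2\le2Lh$. Hence $\|\nabla_ah\|\le G$ at the current point. By Assumption 3, $\varphi(u-td)-\varphi(u)=-tJ(u)d+e$ with $\|e\|\le\beta t^2/2$. Therefore

$$f(u-td,v)\le f(u,v)-\frac{\epsilon t}2+\frac{G\beta t^2}2+L\sigma^2t^2+\frac{L\beta^2t^4}4.$$

Multiplying $G\beta t\le\epsilon/4$ by $t\le\Delta/(4\epsilon)$ gives $G\beta t^2\le\Delta/16$. The last term above is thus at most $G\beta t^2/128$. The last three terms sum to at most $M(\sigma)t^2=\epsilon t/4$. ∎

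**Lemma 2.** *(Total Progress). Summing over all client-side steps,*

$$\sum t\le\frac{4\Delta}{\epsilon},\qquad \sum\frac1{M(\sigma)}\le\frac{16\Delta}{\epsilon^2}. \tag{4}$$

*There are $U\le16(1+P+\sqrt2B)$ client-side steps and at most $8\Lambda\Delta/\epsilon^2$ server-side steps.*

*Proof.* Each server-side step decreases $f$ by at least $\epsilon^2/(8\Lambda)$. By induction, $f\le\Delta$ throughout, so Lemma 1 applies to every client-side step. The total decrease is at most $\Delta$, which gives (4) and the server-side count. Finally, $\Delta M(\sigma)/\epsilon^2\le1+P+\sqrt2B$. ∎

Let $d_1,\dots,d_S$ be the directions of the expansion steps, taken at points $u^1,\dots,u^S$.

**Lemma 3.** *(Conjugate Directions). The $d_r$ are orthonormal, and $\|J(u_0)d_r\|^2>\lambda_{m+1}$ for at most $m$ indices $r$.*

*Proof.* For $i<r$, both $d_i$ and $Kd_i$ lie in $V$ when $d_r\perp V$ is chosen. Hence $d_r^\top d_i=d_r^\top Kd_i=0$. If $m+1$ indices satisfied the inequality, then $x^\top Kx>\lambda_{m+1}\|x\|^2$ would hold for every nonzero $x$ in an $(m+1)$-dimensional subspace. By the Courant–Fischer theorem, this contradicts Assumption 2. ∎

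**Lemma 4.** *(Change of the Jacobian). The numbers $e_r=\|(J(u^r)-J(u_0))d_r\|$ satisfy $\sum_re_r^2\le16\beta^2\Delta^2/\epsilon^2$.*

*Proof.* Let $E_i$ be the change of $J$ in the $i$-th client-side step. Then $e_r\le\sum_i\|E_id_r\|$. By Minkowski's inequality, orthonormality, Assumption 3 and (4),

$$\Big(\sum_re_r^2\Big)^{1/2}\le\sum_i\Big(\sum_r\|E_id_r\|^2\Big)^{1/2}\le\sum_i\|E_i\|_F\le\frac{4\beta\Delta}\epsilon. \qquad ∎$$

These lemmas yield the first main result.

**Theorem 1.** *(Convergence of Subspace HierSFL). Under Assumptions 1 to 3, Algorithm 1 succeeds using at most*

- *$100(1+m+B)$ client-side aggregations,*
- *$100(1+P+B)$ split iterations, and*
- *$T_0=100(1+P+B)+8\Lambda\Delta/\epsilon^2$ server evaluations.*

*Proof.* The algorithm stops by Lemma 2. At its output, $\|\nabla f\|^2\le3(\epsilon/2)^2$. It uses at most $U+1+2S\le3U+1$ iterations. It uses at most $U+1$ evaluations in addition to the server-side steps. This gives the last two bounds.

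Discard the at most $m$ indices in Lemma 3, and let $S'$ indices remain. For each of them, $\sigma_r^2\le2\lambda_{m+1}+2e_r^2$. Summing over these indices and using Cauchy–Schwarz, (3), (4) and Lemma 4,

$$S'^2\le\sum_r\frac1{M(\sigma_r)}\sum_rM(\sigma_r)\le S'\big(32(m+1)+16\sqrt2B+16\big)+512B^2.$$

Thus $S'\le32m+48+32\sqrt2B$, and $S\le33m+48+46B$. The algorithm performs $2S+1$ aggregations. ∎

Since $\dim V\le2S$, each client stores $O(1+m+B)$ vectors and exchanges as many extra scalars per iteration. The first two counts in Theorem 1 do not involve $\Lambda$.

**Corollary 1.** *Let the client-side model map an input $o$, with $\|o\|\le1$, to $W^{-1/2}\sum_{i=1}^WA_i\,\varsigma(u_i^\top o)$. Here the vectors $A_i$ are fixed, $\|A_i\|\le1$, and $|\varsigma'|,|\varsigma''|\le1$. For every server-side model satisfying Assumption 1,*

$$O\Big(1+\frac{\sqrt{L\Delta}}{\epsilon}+\frac{\sqrt{L\Delta^3}}{\sqrt W\,\epsilon^2}\Big)$$

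*client-side aggregations suffice.*

*Proof.* The per-sample Jacobian has blocks $W^{-1/2}\varsigma'(u_i^\top o)A_io^\top$. Hence $\|J\|_F\le1$, and we may take $\lambda_j=1/j$ and $\beta=W^{-1/2}$. Then $m\le\sqrt{L\Delta}/\epsilon$. ∎

## IV. Lower Bounds for Split Protocols

In this section, $c,c_i$ are small and $C,C_i$ are large positive universal constants. The unindexed ones may change between occurrences. A protocol's budgets must hold in every dimension. We assume throughout that

$$0<B\le P,\qquad \Lambda\Delta/\epsilon^2\ge(P+1/B)^C. \tag{5}$$

The hard instances start at the origin and have two active clients with one sample each. The other clients have $\varphi_n=0$ and $h_n=0$. The instances are random, so we may fix the protocol's coins and bound its failure probability over the instance.

### A. Building Blocks

Fix a smooth non-increasing $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

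$$\omega(r)=(1-r^2/16)_+^3,\qquad \varrho(r)=\int_0^r\min\{(z-32)_+,1\}\,dz.$$

Let $\|y\|=16$ and $\rho=\|x-y\|\ge1$. Let $\partial$ denote the derivative in $x$ along $(x-y)/\rho$. For every $\theta\in(0,1]$,

$$\partial\varrho(\|x\|)\ge0,\qquad \partial\big[\varrho(\|x\|)-\theta\,\omega(\rho/16)\big]\ge c_0\theta. \tag{6}$$

Indeed, $\partial\varrho(\|x\|)\ge\varrho'(\|x\|)\frac{\|x\|-16}{\|x\|+16}$, which is non-negative and is at least $1/3$ if $\rho\ge49$. For $1\le\rho\le49$, the value $-\omega'(\rho/16)$ is bounded away from zero. We choose $c_0$ so that also $-\omega'\ge c_0$ on $[1,2]$.

We use three standard facts.

- **(F1)** A uniform point on a sphere of radius at least $4r$ in $\mathbb R^k$ is within distance $r$ of a given point with probability at most $e^{-k/4}$. This follows from the bound $e^{-kz^2/2}$ on the measure of the cap $\{x_1\ge z\}$ of the unit sphere [19].
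- **(F2)** If $x$ is uniform on the unit sphere of $\mathbb R^k$ and $\dim E\le k/4$, then $\Pr(\|\Pi_Ex\|^2>3/4)\le2e^{-ck}$. This is concentration of measure on the sphere [19].
- **(F3)** Given adaptively chosen products with a Haar orthogonal matrix $O$ and with $O^\top$, the matrix is uniform among the orthogonal matrices consistent with them [20].

### B. A Server-side Lock

The lock has $q$ stages. Stage $j$ draws the client-side model toward a *target* $w_j$. There the smashed data match a *password* $p_j$, which reveals a *key* $y_j$ that opens the next stage.

Take $w_1,\dots,w_q\in\mathbb R^D$ with $\|w_1\|\le32$ and $\|w_{j+1}-w_j\|\le32$, and set $w_{q+1}=w_q$. Take $p_j,y_j\in\mathbb R^k$ with $\|y_j\|=16$. For $v=(v_1,\dots,v_q)$, put

$$\rho_j=\|v_j-y_j\|,\qquad \Gamma_j=\prod_{i\le j}\psi(\rho_i),\qquad \pi_j=\Gamma_{j-1}-\Gamma_j,\qquad \pi_{q+1}=\Gamma_q,$$

with $\Gamma_0=1$. The $\pi_j$ are non-negative and sum to one. Let $C_0=16\sup|\psi'|$ and $0<\alpha\le1/C_0$. Define

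$$H_1(a_1,v)=\sum_{j=1}^{q+1}\pi_j\Big[\sqrt{1+\|a_1-w_j\|^2}+34(q+1-j)\Big]+\sum_{j=1}^q\big[1-\Gamma_{j-1}\omega(\rho_j)+\varrho(\|v_j\|)\big],$$

$$H_2(a_2,v)=\alpha^2\Big[1-\sum_{j=1}^q\pi_j\,\psi(\|a_2/\alpha-p_j\|)\,\omega(\rho_j/16)\Big].$$

Let $\chi:\mathbb R^D\to\mathbb R^k$ be smooth and $C_0$-Lipschitz, with $\|\chi(u)-p_j\|\le1$ whenever $\|u-w_j\|\le1$. Put $F(u,v)=H_1(u,v)+H_2(\alpha\chi(u),v)$.

**Lemma 5.** *(Properties of the Lock).*

*(a) $H_1$ and $H_2$ are non-negative, $C_1$-smooth in $a$, and $Cq^3$-smooth in $v$. Also, $F(0,0)\le70q$.*

*(b) If some $\rho_j>1$, then $\|\nabla_uF\|\ge1/2$ or $\|\nabla_vF\|\ge c_0\alpha^2$.*

*(c) Near any point with $\rho_j>4$ and $\|a_2/\alpha-p_j\|>2$, the functions $H_1,H_2$ agree with truncations that depend only on $w_1,\dots,w_j$ and $(p_i,y_i)_{i<j}$.*

*Proof.* (a) Smoothness in $a$ holds because the $\pi_j$ sum to one. For $v$, write the first sum in $H_1$ as its first bracket plus $\sum_j\Gamma_j\delta_j$, where $\delta_j$ is the difference of consecutive brackets and $|\delta_j|\le66$. The first two derivatives of each $\Gamma_j$ are $O(q^2)$, and all other factors have bounded derivatives. At the origin, $\pi_1=1$ and $F\le35q+34$.

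(b) Let $j$ be the first index with $\rho_j>1$, so that $\Gamma_{j-1}=1$. Let $Q_i$ be the coefficient of $\pi_i$ in $F$. Then $Q_i-Q_{i+1}\ge34-32-\alpha^2>0$. Moreover,

$$\sum_i\pi_iQ_i=(1-\psi(\rho_j))Q_j+\psi(\rho_j)\bar Q,$$

where $\bar Q\le Q_j$ is a convex combination of later $Q_i$ and does not depend on $v_j$. As $\rho_j$ grows, $\psi(\rho_j)$ does not increase and $Q_j$ does not decrease. So this sum has a non-negative derivative along $(v_j-y_j)/\rho_j$. The same holds for every remaining term of $F$, by monotonicity and (6). There are three cases.

- If $\rho_j\le2$, the term $-\omega(\rho_j)$ contributes at least $c_0$ to this derivative.
- If $\rho_j>2$ and $\|u-w_j\|\le1$, then $\pi_j=1$ and the password factor equals $1$. By (6), the derivative is at least $c_0\alpha^2$.
- If $\rho_j>2$ and $\|u-w_j\|>1$, then $\|\nabla_uF\|=\|\nabla_uQ_j\|\ge2^{-1/2}-\alpha^2C_0\sup|\psi'|\ge1/2$.

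(c) Near such a point, $\psi(\rho_j)$, $\omega(\rho_j)$ and the $j$-th password factor vanish, and so does $\Gamma_i$ for every $i\ge j$. The truncations are obtained by setting these quantities to zero. ∎

We now scale the lock. Put $A=\Delta/(70q)$, $\ell=\sqrt{C_1A/L}$, $s=4\epsilon\ell/A$ and $\ell'=c_0\alpha^2A/(2\epsilon)$. Define

$$\varphi_1(u)=su,\qquad \varphi_2(u)=\alpha\ell\,\chi(su/\ell),\qquad h_i(a_i,v)=AH_i(a_i/\ell,v/\ell').$$

Then $f(u,v)=AF(su/\ell,v/\ell')$. By Lemma 5, $h$ is $L$-smooth in $a$ and $f(0,0)\le\Delta$. Also, $\|\nabla f\|\ge2\epsilon$ unless every $\rho_j\le1$. The Jacobian and the server-side smoothness constant $\Lambda'$ satisfy

$$\|J\|_{\rm op}^2\le2s^2=\frac{C_2q\epsilon^2}{L\Delta},\qquad \frac{\Lambda'\Delta}{\epsilon^2}\le\frac{Cq^4}{\alpha^4}. \tag{7}$$

We argue in the unscaled variables by means of a *simulated run*. At each moment the simulation has a level $j\le q$, and it answers server evaluations with the $j$-th truncation. An evaluation is *bad* if it violates a condition in Lemma 5(c) for the current level. The output is bad if it has $\rho_j\le4$. If nothing is bad, the simulated and real runs coincide and the protocol fails. It therefore suffices to bound the probability of a bad event in the simulated run.

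### C. Necessity of the Three Terms

**Lemma 6.** *(Spectrum). If $m\ge C$, a protocol with at most $cm$ aggregations and $e^{cm}$ server evaluations fails with probability at least $1/2$ on some instance.*

*Proof.* Let $q=\lfloor c_1m\rfloor$, $D=k=12q$ and $\alpha=1/C_0$. Draw a Haar orthogonal matrix $O$. Independently, draw all $w_j$ and $y_j$ uniformly from the sphere of radius $16$. Set $\chi(u)=Ou$ and $p_j=Ow_j$.

For small $c_1$, we have $k\le m$, and (7) gives $\|J\|^2_{\rm op}\le m\epsilon^2/(L\Delta)\le\lambda_m$. The Jacobian is constant, and $\Lambda'\le\Lambda$ by (5). Thus Assumptions 1 to 3 hold.

The simulator knows every vector stored by client 1. For every vector $x$ stored by client 2, it keeps $Ox$. This suffices to simulate linear operations and split iterations without access to $O$. An aggregation requires one product with $O^\top$ for the upload and one with $O$ for the download.

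Suppose there are fewer than $q$ aggregations. Let the level be one plus the number completed. After the $j$-th aggregation, reveal $p_j$ and $y_j$, and then $w_{j+1}$. The target $w_1$ is revealed initially.

At level $j$, the matrix $O$ is known on a subspace $E$ with $\dim E\le3q=k/4$. The target $w_j$ is independent of $O$ and $E$. By (F2), $\|\Pi_{E^\perp}w_j\|\ge8$ except with probability $2e^{-ck}$. By (F3), given all revealed data, the component of $p_j$ in $(OE)^\perp$ is uniform on the sphere of that radius. The key $y_j$ is also still uniform.

All evaluations at level $j$ are functions of the revealed data. By (F1), the probability of a bad event among $T$ evaluations and the output is at most

$$2qe^{-ck}+2(T+1)e^{-3k/16}.$$

This is below $1/2$ when $m$ is large and $\log T$ is a sufficiently small multiple of $m$. ∎

**Lemma 7.** *(Iterations). Let $P\ge C$ and let $T$ be finite. A protocol with at most $cP$ split iterations and $T$ server evaluations fails with probability at least $1/2$ on some instance.*

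*Proof.* Let $q=\lfloor c_1P\rfloor$, $D=1$ and $w_j=5j$. Draw all $p_j$ and $y_j$ independently and uniformly from the sphere of radius $16$ in $\mathbb R^k$. Set

$$\chi(u)=\sum_{j=1}^q\psi(|u-w_j|)\,p_j,\qquad \alpha=\min\{1/C_0,\ c_2Bq^{-3/2}\}.$$

The summands have disjoint supports, so $\chi$ meets the requirements of the lock and $\|\chi''\|\le C$. Assumption 2 follows from (7), since $J$ has rank at most one. The Lipschitz constant of $J$ is at most $C\alpha s^2/\ell\le C\alpha q^{3/2}\beta/B$, which is at most $\beta$ for small $c_2$. Finally, $\Lambda'\le\Lambda$ by (5) and (7).

Reveal $p_j$ when client 2 runs at a point within distance $2$ of $w_j$. Each iteration reveals at most one password, and all client operations can be simulated from the revealed ones. With fewer than $q$ iterations, some password always remains hidden. Let the level be the least hidden index, and reveal the keys below it.

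Given the revealed data, the password and key at the current level are uniform. By (F1), a bad event has probability at most $2(T+1)e^{-k/4}$. Taking $k$ large completes the proof. ∎

**Lemma 8.** *(Curvature). If $B\ge C$, a protocol with at most $cB$ aggregations fails with probability at least $1/2$ on some instance, whatever its other budgets.*

*Proof.* Let $q=\lfloor c_1B\rfloor$ and $u=(u_1,\dots,u_q)$ with $u_j\in\mathbb R^k$. Draw independent uniform keys $y_j$ of norm $16$, and now put $\rho_j=\|u_j-y_j\|$ and $\rho_0=0$. Define the links $\zeta_j=\psi(\rho_{j-1})\omega(\rho_j/16)$ and the functions

$$\Phi_1=q+\sum_j\varrho(\|u_j\|)-\sum_{j\text{ odd}}\zeta_j,\qquad \Phi_2=q-\sum_{j\text{ even}}\zeta_j.$$

Both functions are non-negative and have gradient norm at most $C\sqrt q$. They are $C$-smooth, because the links of each client involve disjoint pairs of blocks. Also, $\nabla\Phi_2(0)=0$.

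Suppose $j$ is the first index with $\rho_j>1$. Then $\psi(\rho_{j-1})=1$, and $\zeta_{j+1}$, if present, is non-increasing in $\rho_j$. By (6), $\|\nabla(\Phi_1+\Phi_2)\|\ge c_0$.

Put $A=\sqrt{\Delta/(3L)}$ and $\ell=c_0\Delta/(6q\epsilon)$. Let $\varphi_i(u)=A(1+\Phi_i(u/\ell)/q)\ge A$. Let $h_i(a)$ equal $La^2/2$ for $|a|\le A$, and $LA|a|-LA^2/2$ otherwise. Then

$$f(u)=\frac\Delta3\Big(1+\frac{(\Phi_1+\Phi_2)(u/\ell)}q\Big).$$

Thus $f(0)\le\Delta$, and $\|\nabla f\|\ge2\epsilon$ unless every $\rho_j\le1$. The Jacobian has rank at most one at the origin. Its squared norm is at most $Cq\epsilon^2/(L\Delta)$, and its Lipschitz constant is at most $Cq\beta/B$. Since $B\le P$, all assumptions hold for small $c_1$.

Suppose there are at most $q-2$ aggregations, and work in unscaled variables. Consider a simulated run in which, after $r$ aggregations, all links $j\ge r+2$ are deleted. Let $E_i^r$ be the span of the $i$-th blocks of the vectors downloaded by clients 1 and 2 in the first $r$ aggregations. It has dimension at most $2q$ and depends only on $y_1,\dots,y_r$. The output is independent of $y_q$. For large $k$, Markov's inequality and (F1) show that, with probability at least $1/2$,

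- $\operatorname{dist}(y_i,E_i^r)>2$ for all $i\ge r+1$ and all $r$, and
- the output has $\rho_q>1$.

Consider a deleted link $j\ge r+2$. Its owner has never had a retained link involving block $j-1$. The gradient of $\varrho(\|u_{j-1}\|)$ is a multiple of $u_{j-1}$. By induction over operations, block $j-1$ of every vector stored by this owner lies in $E_{j-1}^r$. On the event above, $\rho_{j-1}>2$ at all these vectors, so the link vanishes near them. Hence the simulated and real runs coincide, and the protocol fails. ∎

### D. Optimal Aggregation Frequency

Applying Lemma 6 when $m\ge B$, Lemma 8 when $m<B$, and Lemma 7 gives the second main result.

**Theorem 2.** *(Lower Bounds). Assume (5). In each of the following cases, a protocol of Section II-B fails with probability at least $1/2$ on some instance satisfying Assumptions 1 to 3.*

*(a) $m+B\ge C$, and it uses at most $c(m+B)$ aggregations and $e^{c(m+B)}$ server evaluations, with any number of iterations.*

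*(b) $P\ge C$, and it uses at most $cP$ iterations and a fixed finite number of server evaluations, with any number of aggregations.*

**Corollary 2.** *Assume (5), $m+B\ge C$, and $T_0\le T\le e^{c(m+B)}$. Consider protocols with at most $T$ server evaluations and at most $\tau_1$ consecutive split iterations without an aggregation. The least number of aggregations that gives success probability above $1/2$ on every instance is*

$$\Theta\Big(m+B+\frac P{\tau_1}\Big). \tag{8}$$

*Proof.* For the upper bound, insert an idle aggregation into Algorithm 1 after every $\tau_1$ iterations. For the lower bound, $R$ aggregations allow at most $\tau_1(R+1)$ iterations. Since $P\ge(m+B)/2$, both parts of Theorem 2 apply after adjusting $C$. ∎

By (8), lengthening the aggregation period pays until it reaches order

$$\tau_1^*=\frac P{m+B},$$

and brings only a constant factor afterwards. If $\lambda_j\to0$, then $\tau_1^*\to\lambda_1\sqrt{L/\Delta}/\beta$ as $\epsilon\to0$. For the parameters in Corollary 1, this limit is $\sqrt{WL/\Delta}$.

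The split point thus acts through $L$, the spectrum and the curvature. In this worst-case sense, a shallower cut saves aggregations to the extent that it lowers $m+B$. For fixed $\beta>0$ and $\epsilon\to0$, the saving over aggregating at every iteration is a factor of order $\tau_1^*$, and Lemma 8 rules out a better exponent of $\epsilon$.

## V. Conclusion

We characterized, up to universal constants, the trade-off between split iterations and client-side aggregations for nonlinear client-side models, under the conditions of Corollary 2. The spectrum and curvature of the client-side Jacobian determine the number of aggregations. Its norm determines the number of iterations, and server-side computation cannot replace them.

The upper bound uses full local passes and extra client memory. It also needs an edge-cloud exchange for each server evaluation, and we did not optimize that cost. The lower bounds use synthetic heterogeneous instances, and Lemmas 6 and 7 need the large server-side smoothness constant in (5). We do not determine the trade-off for small $\Lambda$, for IID data, or for mini-batch gradients.

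## References

[1] C. Thapa, P. C. M. Arachchige, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[2] H. Zhang, J. Du, X. Hou, C. Jiang, J. Wang, and D. Niyato, "Convergence analysis of hierarchical split federated learning."

[3] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," in *Proc. NeurIPS*, 2024.

[4] Z. Lin et al., "AdaptSFL: Adaptive split federated learning in resource-constrained edge networks," arXiv:2403.13101.

[5] Z. Lin et al., "Hierarchical split federated learning: Convergence analysis and system optimization," arXiv:2412.07197.

[6] J. Dachille, C. Huang, and X. Liu, "The impact of cut layer selection in split federated learning," arXiv:2412.15536.

[7] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *Proc. NeurIPS*, 2022.

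[8] "Towards straggler-resilient split federated learning: An unbalanced update approach," arXiv:2510.21155.

[9] T. Li et al., "SplitCom: Communication-efficient split federated fine-tuning of LLMs via temporal compression," arXiv:2602.10564.

[10] G. Narkiss and M. Zibulevsky, "Sequential subspace optimization method for large-scale unconstrained problems," Technion, Tech. Rep., 2005.

[11] B. Shea and M. Schmidt, "Why line search when you can plane search?" arXiv:2406.17954.

[12] S. S. Azam, S. Hosseinalipour, Q. Qiu, and C. Brinton, "Recycling model updates in federated learning: Are gradient subspaces low-rank?" in *Proc. ICLR*, 2022.

[13] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numer. Math.*, vol. 48, 1986.

[14] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218.

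[15] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347.

[16] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, vol. 178, 2019.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[20] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.
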